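# The Price of Model Selection and Aggregation for Imputation in Surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing survey values are usually imputed from a model chosen among several candidates. We determine what this choice costs when the target is a finite population mean. We assume an i.i.d. population, a bounded survey variable missing at random, response probabilities bounded away from zero, and Poisson sampling, which may be informative.

Consider $M$ linear models of dimension at most $D$, none of which need be correct. Suppose that the covariates are sub-Gaussian and that $\{D+\log(Mn)\}\log n\le cn$, where $n$ is the effective sample size. Let $\delta_m$ and $\delta_g$ be the smallest errors with which a candidate approximates the regression function and the inverse response probability. We construct an estimator with root mean squared error of order at most
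$$n^{-1/2}+\delta_m\delta_g+\kappa,\qquad \kappa=\frac{\sqrt{(D+\log M)\log M}}{n},$$
and show that this rate is optimal in the worst case over such families. Choosing a model from the respondents alone, as BIC and cross-validation do, and then imputing from it has worst-case error at least of order $\sqrt\kappa$, even when a candidate is correct.

For libraries of $M$ arbitrary bounded functions, the optimal rate has the same form with $D=0$, without conditions on the covariates. Finally, we obtain uniformly valid Wald intervals when $\delta_m\delta_g=o(n^{-1/2})$ and $\{D+\log(Mn)\}\log(Mn)=o(n)$. These require a nondegeneracy condition and either homoscedasticity or a negligible sampling fraction.

## 1. Introduction

Few surveys obtain an answer to every question. Statistical agencies usually fill the gaps with predictions from a model fitted to the respondents, and the published estimates are only as reliable as that model. Registers and linked files now supply many covariates. The number of plausible models is therefore large, the models themselves may be large, and none of them may be correct.

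Inference under a given imputation model is well understood (Shao and Steel, 1999; Kim and Rao, 2009). Multiply robust methods combine a fixed number of outcome and response models and are consistent if one is correct (Han and Wang, 2013; Chen and Haziza, 2017). Dagdoug and Haziza (2026) obtain survey inference from machine learning fits of both functions, when both fits are consistent and the product of their errors is $o(n^{-1/2})$.

Our starting point is An, Dagdoug and Haziza (2026). They judge a linear model by the error of its imputed estimator. For a fixed family containing the true model, they show that a consistent criterion such as BIC gives the same limit distribution as the true model. They list broader model classes, informative designs and a theory of aggregation as open directions.

For i.i.d. data, two lines of work are closest to ours. The first makes the error of the estimated mean quadratic in the error of a learned model. With $s$ relevant covariates out of $p$, this gives a remainder $s\log p/n$ (Athey, Imbens and Wager, 2018; see also Cai and Guo, 2017; Wang and Shah, 2020; Liu, Wang and Wang, 2023). Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) develop sharp theory for black-box learners, mainly in the partially linear model. With a common learner for the two nuisance functions, its stochastic error enters through its square. For $M$ models of dimension $D$, that square is $(D+\log M)/n$.

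The second line removes the term $D/n$ for one given model by higher-order corrections (Robins et al., 2008; Liu et al., 2017), and adapts over nested smoothness classes (Liu et al., 2021). Non-nested models can be compared in pairs, but in Gaussian problems this costs a factor $\sqrt{\log M}$ in general (Cai and Low, 2004). Cui and Tchetgen Tchetgen (2024) study selection criteria aimed at doubly robust functionals.

Our main result is that, for sub-Gaussian covariates and $D+\log M$ up to order $n/\log n$, the worst-case price of not knowing which model to use is
$$\kappa=\sqrt{\frac{D+\log M}{n}}\;\sqrt{\frac{\log M}{n}} .$$
This can be polynomially smaller than both $(D+\log M)/n$ and $\sqrt{\log M/n}$. The same quantity appears for quadratic functionals and signal detection in the Gaussian sequence model (Laurent and Massart, 2000; Baraud, 2002). Here the functional is bilinear, the covariate distribution is unknown, and either of the two unknown functions may lie far from every candidate.

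We also show that criteria computed from the respondents alone pay at least $\sqrt\kappa$ in the worst case. Thus selecting for imputation and selecting for prediction separate as soon as $D$ or $M$ grows. For finite libraries of bounded functions we obtain the optimal aggregation price $\log M/n$, the missing-data counterpart of the black-box rate above. It is the square of the corresponding price for prediction (Tsybakov, 2003).

Section 2 describes the framework. Section 3 states the upper and lower bounds. Section 4 constructs the estimator and its confidence interval, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. The setup

Let $U=\{1,\dots,N\}$ and $\mu=N^{-1}\sum_{k\in U}y_k$. Unit $k$ has covariates $\mathbf x_k$, a response indicator $r_k$, an inclusion probability $\pi_k$ and a sample indicator $I_k$. The vectors $(\mathbf x_k,y_k,r_k,\pi_k,I_k)$ are i.i.d. We observe $(\mathbf x_k,\pi_k,r_k,r_ky_k)$ when $I_k=1$. We assume the following.

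**(S1)** $0\le y\le1$, $y$ and $r$ are independent given $\mathbf x$, and $p(\mathbf x):=\mathbb P(r=1\mid \mathbf x)\ge\rho>0$.

**(D1)** $\mathbb P(I=1\mid \mathbf x,y,r,\pi)=\pi$ and $\pi\ge n/N$, where $n\geq 3$.

Assumption (D1) describes Poisson sampling. It allows $\pi$ to depend on $y$. With equal probabilities, $n$ can be taken to be the expected sample size.

Put $w_k=I_k/\pi_k$. The complete-data Horvitz–Thompson estimator is $\widehat\mu_\pi=N^{-1}\sum_{k\in U}w_ky_k$.

### 2.2. Additional notation

Write
$$m(\mathbf x)=\mathbb E[y\mid \mathbf x],\qquad g(\mathbf x)=1/p(\mathbf x),\qquad\theta=\mathbb E y,\qquad B=1/\rho .$$
Both $m$ and $g$ take values in $[0,B]$. For functions of $\mathbf x$, let $\langle f,f'\rangle=\mathbb E[rff']$, with norm $\|\cdot\|$. Then $\rho\,\mathbb Ef^2\le\|f\|^2\le\mathbb Ef^2$ and $\theta=\langle m,g\rangle$. The orthogonal projection on a space $V$ is $\Pi_V$. Norms and inner products of fitted functions are computed with the fitted functions held fixed.

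With $\xi_m=ry$ and $\xi_g=1$, we have, for $u\in\{m,g\}$,
$$\langle u-f,\phi\rangle=\mathbb E[(\xi_u-rf)\phi]. \tag{1}$$

A *block* is a fixed set $\mathcal B\subset U$. Its weighted mean is $P_{\mathcal B}Z=|\mathcal B|^{-1}\sum_{k\in\mathcal B}w_kZ_k$, and its effective size is $n_{\mathcal B}=n|\mathcal B|/N$.

We write $|\cdot|$ for the Euclidean norm and $\|Z\|_{sg}=\sup_{j\ge2}j^{-1/2}(\mathbb E|Z|^j)^{1/j}$. Positive constants $c,C$ depend only on $\rho$ and on the constant $K$ below, and may change between occurrences.

## 3. Minimax optimal imputation

### 3.1. Candidate models

We consider two settings, with $M\geq2$.

**Setting L (linear models).** A family $\mathcal A$ contains $M$ sets of covariates. Each includes the intercept and has at most $D$ elements. Let $V_\alpha$ be the span of the covariates in $\alpha$, and put $\mathcal F_m=\mathcal F_g=\bigcup_{\alpha}V_\alpha$. Let $\mathcal V$ be the collection of sums of six of these spaces, with repetitions allowed. We assume:

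**(S2)** $\|f\|_{sg}\le K(\mathbb Ef^2)^{1/2}<\infty$ for all $f\in V\in\mathcal V$.

No eigenvalue condition or lower bound on the nonzero coefficients is imposed.

**Setting A (aggregation).** Each of $\mathcal F_m$ and $\mathcal F_g$ is a library of at most $M$ fixed functions with values in $[0,B]$. They may come from any learning methods applied to independent data. We put $D=0$ and make no assumption on the covariates.

In both settings, define
$$\delta_u=\min_{f\in\mathcal F_u}\|u-f\|,\qquad \kappa=\frac{\sqrt{(D+\log M)\log M}}{n},\qquad L=\log(Mn).$$
The best candidates for $m$ and $g$ may differ. A correct imputation model gives $\delta_m=0$, and a correct model for the inverse response probability gives $\delta_g=0$.

### 3.2. The price of selection

**Theorem 1.** *Assume (S1) and (D1). In Setting L, assume also (S2) and $(D+L)\log n\le cn$, for a sufficiently small $c$. Let $\widehat\mu$ be the estimator of Algorithm 1 with $\tau=1/2$, truncated to $[0,1]$. Then*
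$$\{\mathbb E(\widehat\mu-\mu)^2\}^{1/2}\le C\,(n^{-1/2}+\delta_m\delta_g+\kappa).$$
*The estimator uses $\rho$ and $K$, but not $\delta_m$ or $\delta_g$.*

*Proof.* See Appendix B.3.

If either function has a correct candidate, the bound is $C(n^{-1/2}+\kappa)$ whatever the other function may be. The next result shows that none of the three terms can be improved. Call a law *admissible* if it satisfies (D1) with $\pi=n/N$, (S1) with $\rho=1/3$ and, in Setting L, (S2) with a sufficiently large absolute constant $K$.

**Theorem 2.** *Let $N\ge n$, with $n$ larger than an absolute constant. In Setting L, let $D,M\ge2$ and $(D+\log M)\log n\le n$. In Setting A, let $M\ge4$ and $\log M\le n$. There are candidates with these parameters such that, for all $\delta_1,\delta_2\in[0,1/2]$,*
$$\inf_{\widetilde\mu}\ \sup\ \mathbb E|\widetilde\mu-\mu|\ge c\,(n^{-1/2}+\delta_1\delta_2+\kappa).$$
*The supremum is over admissible laws with $\delta_m\le\delta_1$ and $\delta_g\le\delta_2$.*

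*Proof.* See Appendix B.5.

Suppose that one candidate is correct. Within the range of Theorem 1, root-$n$ estimation is then possible for all families with parameters $(D,M)$ if and only if
$$(D+\log M)\log M=O(n).$$

**Example 1.** Let the covariates form $G\geq 2$ groups of size $d_0$, and let each candidate use $s$ groups. Then
$$\kappa\le C\,s\sqrt{(d_0+\log G)\log G}\,/\,n .$$
For $d_0=1$ this is the familiar sparse regression remainder. For large groups it grows as $\sqrt{d_0}$, whereas the squared learning error grows as $d_0$.

**Remark 1.** Some condition on the covariates is needed in Setting L. For one saturated model with $D\lesssim n\log n$ categories of arbitrary probabilities, Zeng et al. (2024, Theorem 2) prove a root mean squared error lower bound of order $D/(n\log n)$.

Theorem 1 also gives a rule for selecting a single imputation model. Let $\widehat\mu_\alpha$ be the imputed estimator under candidate $\alpha$. Following An, Dagdoug and Haziza (2026), let $\mathcal L_n(\alpha)$ be the conditional mean of $(\widehat\mu_\alpha-\widehat\mu_\pi)^2$ given the covariates, the sample and the response indicators.

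**Corollary 1.** *Under the conditions of Theorem 1, let $\widehat\alpha$ minimize $|\widehat\mu_\alpha-\widehat\mu|$. Then*
$$\{\mathbb E(\widehat\mu_{\widehat\alpha}-\widehat\mu_\pi)^2\}^{1/2}\le\{\mathbb E\min_\alpha\mathcal L_n(\alpha)\}^{1/2}+C(n^{-1/2}+\delta_m\delta_g+\kappa).$$

The size of the family can be chosen from the data as well.

**Corollary 2.** *Let $\mathcal A_1\subset\dots\subset\mathcal A_T$ be families in Setting L, each satisfying the conditions of Theorem 1 with the same constants. Let $\kappa_1\le\dots\le\kappa_T$ be their prices. There is an estimator with*
$$\mathbb E|\widetilde\mu-\mu|\le C\min_i\{n^{-1/2}+\delta_m(\mathcal A_i)\delta_g(\mathcal A_i)+\kappa_i\}.$$

*Proof of Corollaries 1 and 2.* See Appendix B.4.

### 3.3. Selection from the respondents alone

Call a procedure *respondent-based* if it chooses $\widehat\alpha\in\mathcal A$ without using the covariates of the nonrespondents, and afterwards uses only their covariates in $\widehat\alpha$. This includes AIC, BIC and cross-validation, followed by any method of imputing from the selected covariates.

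**Theorem 3.** *Under the conditions of Theorem 2 in Setting L, and for the same family, every respondent-based estimator satisfies*
$$\sup\ \mathbb E|\widetilde\mu-\mu|\ge c\sqrt\kappa ,$$
*where the supremum is over admissible laws with $\delta_m=0$.*

*Proof.* See Appendix B.6.

Such procedures can therefore be uniformly root-$n$ over all families only if $D$ and $M$ stay bounded. For instance, let $D\asymp n^{3/4}$ and $\log M\asymp n^{1/5}$, and suppose a candidate is correct. Respondent-based procedures have worst-case error at least of order $n^{-21/80}$. The two remainders discussed in the Introduction are $n^{-1/4}$ and $n^{-2/5}$. Theorem 1 gives $n^{-1/2}$.

## 4. A methodology for optimal selection and aggregation

For functions $h$ and $v$, consider the augmented weighting score of Robins, Rotnitzky and Zhao (1994), $\eta=h+rv(y-h)$. By (1),
$$\theta=\mathbb E\eta+b,\qquad b:=\langle m-h,\,g-v\rangle. \tag{2}$$
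We first construct $h$ and $v$ whose errors are nearly orthogonal to every candidate. We then estimate $b$.

Reserve a training block $\mathcal T$ of $\lfloor\tau N\rfloor$ units, with effective size $n_1$, and put $\mathcal E=U\setminus\mathcal T$. Split $\mathcal T$ into six nearly equal blocks. Write $P_1,\dots,P_5$ for the weighted means of the first five. Split the sixth into $J=\lceil\log n\rceil$ nearly equal blocks $\mathcal C_1,\dots,\mathcal C_J$. Set
$$\epsilon=\sqrt{(D+L)/n_1}.$$

The *working conditions* are (S1) and (D1), together with (S2) and $(D+L)\log n\le cn_1$ in Setting L, or with $L\le cn_1$ in Setting A. If a step below is undefined, the estimator is set to zero. This does not occur on the high-probability events of Propositions 1 and 2.

### 4.1. Calibrated fits

Fix $u\in\{m,g\}$. The pilot fit $\widehat u$ minimizes $P_1[rf^2-2\xi_uf]$ over $\mathcal F_u$. Write $\|f\|_{(1)}^2=P_1[rf^2]$. We use a finite symmetric list $\Phi$ of test functions.

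* In Setting A, $\Phi$ consists of $\pm1$ and all functions $(f-f')/(\|f-f'\|_{(1)}+\epsilon)$, with $f,f'$ in the same library.
* In Setting L, choose for each $V\in\mathcal V$ a basis $\mathbf z_V$ that is orthonormal for $\|\cdot\|_{(1)}$, and let $d$ be its length. Include the functions $d^{-1/2}\mathbf k^\top\mathbf z_V$ with $\mathbf k\in\mathbb Z^d$ and $|\mathbf k|^2\le4d$.

Label the units of the second block $1,\dots,N'$, and let $\gamma=c_1\epsilon n/N$. For $\Lambda>0$, define probability vectors $q_k$ on $\Phi$ and functions $f_k$ recursively by
$$q_k(\phi)\propto\exp\Big[\gamma\sum_{i<k}w_i\{\xi_{u,i}-r_if_i(\mathbf x_i)\}\phi(\mathbf x_i)\Big],\qquad f_k=\Big[\widehat u+\Lambda\sum_{\phi}q_k(\phi)\phi\Big]_0^B. \tag{3}$$
The last brackets denote truncation to $[0,B]$. Let $f^\Lambda$ be the average of $f_1,\dots,f_{N'}$, and let $f^0=\widehat u$.

The calibrated fit is $\widetilde u=f^{\widehat\Lambda}$. Here $\widehat\Lambda$ is the smallest element of $\{0\}\cup\{2^j\epsilon:0\le j\le\log_2n\}$ such that
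$$\max_{\phi\in\Phi}P_3[(\xi_u-rf^\Lambda)\phi]\le C_1\epsilon. \tag{4}$$
The constant $c_1$ is small and $C_1$ is large, depending only on $\rho$ and $K$.

**Proposition 1.** *Under the working conditions, the following hold for $u=m$ and $u=g$ with probability at least $1-C/n$.*

*(a) $\max_{\phi\in\Phi}|\langle u-\widetilde u,\phi\rangle|\le C\epsilon$. In Setting L, $\|\Pi_V(u-\widetilde u)\|\le C\epsilon$ for all $V\in\mathcal V$.*

*(b) If $\delta_u\le\epsilon$, then $\widetilde u=\widehat u$ and $\|u-\widetilde u\|\le C\epsilon$. If $\delta_u>\epsilon$, then $\|u-\widetilde u\|\le C\delta_u$.*

*(c) $\|\widetilde u\|_{sg}\le C$.*

*Proof.* See Appendix B.1.

Property (a) is a form of multiaccuracy (Hébert-Johnson et al., 2018). It holds even when $u$ cannot be estimated consistently. Recursion (3) draws on defensive forecasting (Vovk, Takemura and Shafer, 2005; Gupta et al., 2022). Adjusting a pilot to satisfy moment conditions also underlies Wang and Shah (2020) and Gu (2026). Property (b) says that the pilot is changed only when its approximation error already exceeds $\epsilon$. This is what preserves the product $\delta_m\delta_g$.

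### 4.2. Estimating the remaining bias

Put $h=\widetilde m$ and $v=\widetilde g$. In Setting A, take $\widehat b=0$.

In Setting L, we first estimate $b(V)=\langle\Pi_V(m-h),\Pi_V(g-v)\rangle$ for each $V\in\mathcal V$. With $\mathbf z=\mathbf z_V$, let
$$\widehat{\mathbf a}=P_4[r(y-h)\mathbf z],\qquad\widehat{\mathbf a}'=P_5[(1-rv)\mathbf z],\qquad\widehat\Sigma_j=P_{\mathcal C_j}[r\mathbf z\mathbf z^\top],$$
and set
$$\mathbf t_0=0,\qquad\mathbf t_j=\mathbf t_{j-1}+\widehat{\mathbf a}'-\widehat\Sigma_j\mathbf t_{j-1},\qquad\widehat b(V)=\widehat{\mathbf a}^\top\mathbf t_J. \tag{5}$$
This is a split-sample form of the higher-order correction of Robins et al. (2008) and Liu et al. (2017).

Let $\widehat W$ be the sum of two candidate spaces containing $\widehat m$ and $\widehat g$. With $W,W'$ ranging over sums of two candidate spaces, define
$$\widehat b=\min_W\max_{W'}\ \widehat b(\widehat W+W+W'). \tag{6}$$
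This pairwise comparison is in the spirit of Cai and Low (2004) and Goldenshluger and Lepski (2011).

**Proposition 2.** *Under the working conditions, with probability at least $1-C/n$,*
$$|\widehat b-b|\le C\big(\delta_m\delta_g+\epsilon\sqrt{L/n_1}\big).$$

*Proof.* See Appendix B.2.

The two factors in the last term have different origins. Comparing all candidates costs $\sqrt{L/n_1}$. Calibration makes the projected errors being compared of size $\epsilon$, and the cost shrinks by that factor.

### 4.3. Variance estimation and confidence intervals

> **Algorithm 1.**
>
> *Step 1. Fitting.* On $\mathcal T$, compute $h$ and $v$ from (3)–(4).
>
> *Step 2. Point estimation.* Compute $\widehat b$ as in Section 4.2, and set $\widehat\mu=P_{\mathcal E}\eta+\widehat b$.
>
> *Step 3. Variance estimation.* Set
> $$\widehat{\mathbb V}=\frac1{|\mathcal E|^2}\sum_{k\in\mathcal E}\Big[w_k(w_k-1)\eta_k^2+w_kr_kv(\mathbf x_k)\{v(\mathbf x_k)-1\}\{y_k-h(\mathbf x_k)\}^2\Big].$$
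>
> *Step 4. Confidence interval.* Report $\widehat\mu\pm z\,\widehat{\mathbb V}^{1/2}$, where $z$ is the required normal quantile.

**Theorem 4.** *Consider any sequence of laws and candidates with $n\to\infty$. Assume (S1), (D1) and, in Setting L, (S2), with fixed constants. Assume also:*

*(i) $\delta_m\delta_g=o(n^{-1/2})$ and $(D+L)L=o(n)$;*

*(ii) $\theta\ge\lambda$ and $1/\pi-1\ge\lambda N/n$, for a constant $\lambda>0$;*

*(iii) either $n/N\to0$, or $\operatorname{Var}(y\mid\mathbf x)$ does not depend on $\mathbf x$.*

*Take $\tau=\{(D+L)L/n\}^{1/4}$. Then $\widehat{\mathbb V}$ is positive and of order $1/n$ with probability tending to one, and*
$$(\widehat\mu-\mu)/\widehat{\mathbb V}^{1/2}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$
*If also $\delta_m+\delta_g\to0$, then $\widehat\mu=P_U[m+rg(y-m)]+o_{\mathbb P}(n^{-1/2})$.*

*Proof.* See Appendix B.7.

Because the law may change with $n$, coverage is uniform over any class on which these conditions hold uniformly. One of the two functions may be far from every candidate, and we need not know which. When both are approximated, the estimator is equivalent to the oracle that knows $m$ and $g$.

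## 5. Final remarks

Under our assumptions, selecting an imputation model has worst-case price $\kappa$. Attaining it requires using the covariates of the nonrespondents beyond a model chosen from the respondents.

Optimality here is over families with given $D$ and $M$. A particular family, such as a nested one, can be easier. Information about how approximation errors decay can also help (Bradic et al., 2019).

We have not treated multistage designs, unbounded outcomes or dimensions between $n/\log n$ and $n$. Condition (S2) with fixed $K$ excludes indicators of many small imputation classes.

In Setting L, the sums in (3) can be computed by dynamic programming over the coordinates of $\mathbf k$ and the value of $|\mathbf k|^2$. The number of arithmetic operations is thus polynomial in $N$, $D$ and $M$. The tuning constants come from concentration inequalities, and we have not assessed numerical performance.

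## Appendix A. Concentration inequalities

**Lemma 1.** *Assume (S1) and (D1). Let $\mathcal B$ be a block and $Z$ a function of $(\mathbf x,y,r)$.*

*(a) If $\mathbb E|Z|^j\le\frac12j!\,\sigma^2\beta^{j-2}$ for all integers $j\ge2$, then with probability at least $1-2e^{-t}$,*
$$|(P_{\mathcal B}-\mathbb E)Z|\le\sigma\sqrt{2t/n_{\mathcal B}}+\beta t/n_{\mathcal B}.$$

*(b) Assume (S2) and $n_{\mathcal B}\ge D+L$. Fix $V\in\mathcal V$ and $f_0\in V$. Each of the following holds with probability at least $1-2e^{-8L}$:*
$$|(P_{\mathcal B}-\mathbb E)Zf_0|\le C\|Z\|_{sg}\|f_0\|\sqrt{L/n_{\mathcal B}}, \tag{7}$$
$$|(P_{\mathcal B}-\mathbb E)Zf|\le C\|Z\|_{sg}\|f\|\sqrt{(D+L)/n_{\mathcal B}}\quad\text{for all }f\in V, \tag{8}$$
$$|(P_{\mathcal B}-\mathbb E)rff'|\le C\|f\|\|f'\|\sqrt{(D+L)/n_{\mathcal B}}\quad\text{for all }f,f'\in V. \tag{9}$$

*Proof.* By (D1),
$$\mathbb E[wZ]=\mathbb EZ,\qquad\mathbb E|wZ|^j\le(N/n)^{j-1}\mathbb E|Z|^j. \tag{10}$$
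Part (a) is then Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10).

By Cauchy–Schwarz and (S2), $\mathbb E|Zf|^j\le j!(C\|Z\|_{sg}\|f\|)^j$. Taking $t=8L$ gives (7). The unit sphere of $V$ has a $1/4$-net with at most $9^{6D}$ points. The norm of a linear or bilinear form is at most twice its largest absolute value on this net. Taking $t=8L+12D\log9$ and a union bound gives (8) and (9). ∎

We apply the lemma conditionally on other blocks. It is used at most $CM^6\log n$ times, always with failure probability at most $2e^{-8L}$. The total failure probability is therefore at most $C/n$.

## Appendix B. Proofs of the main results

### B.1. Proof of Proposition 1

**The pilot and the test functions.** Let $f^*\in\mathcal F_u$ attain $\delta_u$, and put $\Delta=\widehat u-f^*$. The definition of $\widehat u$ gives
$$\|\Delta\|_{(1)}^2\le2P_1[(\xi_u-rf^*)\Delta]\le2\delta_u\|\Delta\|+2(P_1-\mathbb E)[(\xi_u-rf^*)\Delta]. \tag{11}$$

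In Setting L, $f^*$ is a projection of $u$, so $\|\xi_u-rf^*\|_{sg}\le C$. By (9) and the working conditions,
$$\big|\|f\|_{(1)}^2-\|f\|^2\big|\le\|f\|^2/5\qquad\text{for all }f\in V\in\mathcal V.$$
Hence the pilot exists, $\mathbf z_V$ is a basis of $V$ up to almost sure equality, and
$$\|\Sigma_V-\mathbf I\|_{op}\le1/4,\qquad\Sigma_V:=\mathbb E[r\mathbf z_V\mathbf z_V^\top]. \tag{12}$$
By (8), the last term of (11) is at most $C\epsilon\|\Delta\|$. The number of lattice points used for $V$ is at most $e^{4d}(\sum_{k\in\mathbb Z}e^{-k^2})^d\le e^{5d}$.

In Setting A, Lemma 1(a) gives, for every difference $f$ of two members of a library,
$$\big|\|f\|_{(1)}^2-\|f\|^2\big|+\big|(P_1-\mathbb E)[(\xi_u-rf^*)f]\big|\le C\epsilon(\|f\|+\epsilon).$$
Thus $\|f\|_{(1)}+\epsilon$ and $\|f\|+\epsilon$ agree up to a constant factor. In particular, $\|\phi\|\le C$ and $|\phi|\le B/\epsilon$ for all $\phi\in\Phi$.

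In both settings we conclude that
$$\|\widehat u-u\|\le C(\delta_u+\epsilon),\qquad\|\widehat u\|_{sg}\le C,\qquad\log(n|\Phi|)\le Cn_1\epsilon^2, \tag{13}$$
and
$$\mathbb E|\phi|^j\le j!\,C^j\epsilon^{2-j}\qquad(\phi\in\Phi,\ j\ge2). \tag{14}$$
We condition on a first block for which these bounds hold.

**The recursion.** Fix $\Lambda>0$, and define
$$G_k(\phi)=w_k\{\xi_{u,k}-r_kf_k(\mathbf x_k)\}\phi(\mathbf x_k),\qquad\phi_k=\sum_\phi q_k(\phi)\phi,\qquad s_k=\langle u-f_k,\phi_k\rangle.$$
Let $\mathbb E_{k-1}$ denote expectation given the preceding units. By (1), $\mathbb E_{k-1}G_k(\phi)=\langle u-f_k,\phi\rangle$. Also $|\xi_u-rf_k|\le B$. Expanding the exponential and using (10) and (14), we get, for small $c_1$,
$$\mathbb E_{k-1}e^{\pm\gamma G_k(\phi)}\le1\pm\gamma\langle u-f_k,\phi\rangle+\epsilon^2n/N .$$

Put $S_k(\phi)=\sum_{i\le k}G_i(\phi)$ and $R_k=\sum_\phi e^{\gamma S_k(\phi)}$. Since $R_k/R_{k-1}=\sum_\phi q_k(\phi)e^{\gamma G_k(\phi)}$, the processes
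$$R_k\exp\Big(-\gamma\sum_{i\le k}s_i-\frac{k\epsilon^2n}N\Big)\quad\text{and}\quad\exp\Big(\gamma\sum_{i\le k}\langle u-f_i,\phi\rangle-\gamma S_k(\phi)-\frac{k\epsilon^2n}N\Big)$$
are nonnegative supermartingales, starting at $|\Phi|$ and $1$.

By Markov's inequality and a union bound, all of them are at most $n^2|\Phi|$ at time $N'$, with probability at least $1-2n^{-2}$. Use $\gamma S_{N'}(\phi)\le\log R_{N'}$, divide by $\gamma N'\ge c\epsilon n_1$, and apply (13). With $\bar s$ the average of the $s_k$, this yields
$$0\le\max_\phi\langle u-f^\Lambda,\phi\rangle\le\bar s+C\epsilon. \tag{15}$$
The first inequality holds because $\Phi$ is symmetric.

Truncation is a projection onto an interval containing $u(\mathbf x)$. Hence $(\widehat u+\Lambda\phi_k-f_k)(u-f_k)\le0$ pointwise, and
$$2\Lambda s_k\le2\langle f_k-\widehat u,\,u-f_k\rangle\le\|u-\widehat u\|^2-\|u-f_k\|^2 .$$
Averaging over $k$, and using convexity and (15), gives
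$$\max_\phi\langle u-f^\Lambda,\phi\rangle\le\frac{\|u-\widehat u\|^2}{2\Lambda}+C\epsilon,\qquad\|u-f^\Lambda\|^2\le\|u-\widehat u\|^2+C\Lambda\epsilon. \tag{16}$$
These bounds hold for all positive grid values with probability at least $1-C/n$.

**The choice of $\Lambda$.** For every grid value, the left side of (4) is within $C\epsilon$ of $\max_\phi\langle u-f^\Lambda,\phi\rangle$. This follows from (8) in Setting L and from Lemma 1(a) in Setting A. None of the constants so far depends on $C_1$.

If $\delta_u\le\epsilon$, then (13) and Cauchy–Schwarz show that $\Lambda=0$ satisfies (4), provided $C_1$ is large.

If $\delta_u>\epsilon$, let $\Lambda^*$ be the smallest grid value that is at least $\delta_u^2/(B^2\epsilon)$. It exists because $\delta_u\le B$ and the largest grid value is at least $n\epsilon/2\ge1/\epsilon$. (We use $\tau\le1/2$, as in both applications.) It satisfies $\Lambda^*\le2\delta_u^2/\epsilon$. By (13) and (16), it satisfies (4) for large $C_1$. Thus $\widehat\Lambda\le\Lambda^*$, and (13) and (16) give $\|u-\widetilde u\|\le C\delta_u$.

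This proves (b) and the first claim of (a). Claim (c) holds because $\widetilde u$ is either $\widehat u$ or bounded by $B$.

Finally, let $\mathbf e\in\mathbb R^d$ be a unit vector. Rounding $\sqrt d\,\mathbf e$ gives $\mathbf k\in\mathbb Z^d$ with $|\mathbf k|^2\le4d$ and $d^{-1/2}\mathbf k^\top\mathbf e\ge1/2$. The vector $\langle u-\widetilde u,\mathbf z_V\rangle$ therefore has norm at most $C\epsilon$. By (12), so does $\Pi_V(u-\widetilde u)$. ∎

### B.2. Proof of Proposition 2

Condition on the first three blocks, on the event constructed in B.1.

**Setting A.** If $\delta_m,\delta_g>\epsilon$, Proposition 1(b) gives $|b|\le C\delta_m\delta_g$. If $\delta_m\le\epsilon$, then $h=\widehat m$ belongs to the library. With $f^*$ attaining $\delta_m$, Proposition 1 gives
$$|b|\le|\langle m-f^*,g-v\rangle|+|\langle f^*-\widehat m,g-v\rangle|\le C\delta_m(\delta_g+\epsilon)+C\epsilon(\|f^*-\widehat m\|+\epsilon).$$
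This is at most $C(\delta_m\delta_g+\epsilon^2)$. The case $\delta_g\le\epsilon$ is symmetric, and $\epsilon^2=\epsilon\sqrt{L/n_1}$.

**Setting L: the error for one space.** Fix $V$ and write $\Sigma=\Sigma_V$. Let $\mathbf a$ and $\mathbf a'$ be the conditional means of $\widehat{\mathbf a}$ and $\widehat{\mathbf a}'$, so that $b(V)=\mathbf a^\top\Sigma^{-1}\mathbf a'$. Proposition 1 and (8) give
$$|\mathbf a|+|\mathbf a'|+|\widehat{\mathbf a}'|\le C\epsilon .$$
Since $J\epsilon^2$ is small, (9) gives $\|\widehat\Sigma_j-\Sigma\|_{op}\le1/4$ for all $j$. By (12), $\|\mathbf I-\widehat\Sigma_j\|_{op}\le1/2$, so $|\mathbf t_j|\le2|\widehat{\mathbf a}'|\le C\epsilon$.

Put $\mathbf e_j=\mathbf t_j-\Sigma^{-1}\widehat{\mathbf a}'$. Then
$$\widehat b(V)-b(V)=(\widehat{\mathbf a}-\mathbf a)^\top\mathbf t_J+\mathbf a^\top\Sigma^{-1}(\widehat{\mathbf a}'-\mathbf a')+\mathbf a^\top\mathbf e_J .$$
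The vector $\mathbf t_J$ does not depend on the fourth block, and $\Sigma^{-1}\mathbf a$ does not depend on the fifth. By (7), the first two terms are at most $C\epsilon\sqrt{L/n_1}$ in absolute value.

For the third, (5) gives $\mathbf e_j=(\mathbf I-\Sigma)\mathbf e_{j-1}-(\widehat\Sigma_j-\Sigma)\mathbf t_{j-1}$. Hence
$$\mathbf a^\top\mathbf e_J=\mathbf a^\top(\mathbf I-\Sigma)^J\mathbf e_0-\sum_{j=1}^J\mathbf a^\top(\mathbf I-\Sigma)^{J-j}(\widehat\Sigma_j-\Sigma)\mathbf t_{j-1}.$$
In the $j$th summand, the vectors on either side of $\widehat\Sigma_j-\Sigma$ do not depend on $\mathcal C_j$. By (7) and (12), that summand is at most $C4^{j-J}\epsilon^2\sqrt{JL/n_1}$ in absolute value. The initial term is at most $C4^{-J}\epsilon^2\le C\epsilon^2/n$. Using $J\epsilon^2\le1$, we obtain
$$\max_{V\in\mathcal V}|\widehat b(V)-b(V)|\le C\epsilon\sqrt{L/n_1}. \tag{17}$$

**Setting L: the comparison.** Let $W^*$ be the sum of candidate spaces attaining $\delta_m$ and $\delta_g$. If $V\supset\widehat W+W^*$, then $u-\widetilde u$ is within distance $C\delta_u$ of $V$. Indeed, by Proposition 1(b), either $\widetilde u=\widehat u\in V$ or $\|u-\widetilde u\|\le C\delta_u$. Therefore
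$$|b-b(V)|=\big|\langle(\mathbf I-\Pi_V)(m-h),(\mathbf I-\Pi_V)(g-v)\rangle\big|\le C\delta_m\delta_g. \tag{18}$$
In (6), choosing $W=W^*$ bounds $\widehat b$ from above, and choosing $W'=W^*$ bounds it from below. Every space involved in either bound satisfies (17) and (18). ∎

### B.3. Proof of Theorem 1

In Setting A the claim is trivial if $L>cn_1$, so we may assume the working conditions. By (2), the untruncated estimator satisfies
$$\widehat\mu-\theta=(P_{\mathcal E}-\mathbb E)\eta+(\widehat b-b). \tag{19}$$
On the events of Propositions 1 and 2, the first term has conditional second moment at most $C/n$, by (10). The second is at most $C\{\delta_m\delta_g+\sqrt{(D+L)L}/n\}$ in absolute value.

In Setting L,
$$(D+L)L\le(D+\log M)\log M+2(D+L)\log n\le n^2\kappa^2+Cn .$$
In Setting A, $L/n\le\kappa+n^{-1/2}$. After truncation, the complement of these events contributes at most $C/n$ to the mean squared error. Finally, $\mathbb E(\mu-\theta)^2\le1/N\le1/n$. ∎

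### B.4. Proofs of Corollaries 1 and 2

By the triangle inequality,
$$|\widehat\mu_{\widehat\alpha}-\widehat\mu_\pi|\le\min_\alpha|\widehat\mu_\alpha-\widehat\mu_\pi|+2|\widehat\mu-\widehat\mu_\pi|.$$
The conditional mean of a minimum is at most the minimum of the conditional means. Corollary 1 now follows from Theorem 1 and $\mathbb E(\widehat\mu_\pi-\mu)^2\le1/n$.

For Corollary 2, put $\omega_t=2^tn^{-1/2}$. For each integer $t\ge1$, keep the largest family with $\omega_{t-1}<n^{-1/2}+\kappa_i\le\omega_t$, if there is one. At most $C\log n$ families are kept. Let $\widehat\mu_t$ be their estimators and $\beta_t$ their products $\delta_m\delta_g$. The $\beta_t$ are nonincreasing.

By (19), on an event $H$ of probability at least $1-C\log n/n$,
$$|\widehat\mu_t-\theta|\le|Z_t|+C_2(\beta_t+\omega_t)\quad\text{for all }t,\qquad\text{where }\mathbb E[Z_t^2\mathbf 1_H]\le C/n .$$
Let $Z=\max_t(|Z_t|-\omega_t)_+$. Then $\mathbb E[Z\mathbf 1_H]\le\sum_tC/(n\omega_t)\le Cn^{-1/2}$. Define
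$$\widetilde\mu=\min_t\max_{t'}\{\widehat\mu_{t\vee t'}+(C_2+1)(\omega_t-\omega_{t'})\}.$$
For any kept index $t^*$, taking first $t=t^*$ and then $t'=t^*$ shows that, on $H$,
$$|\widetilde\mu-\theta|\le Z+C_2\beta_{t^*}+2(C_2+1)\omega_{t^*}.$$
Every original family is contained in a kept family with $\omega_{t^*}\le2(n^{-1/2}+\kappa_i)$. Truncating $\widetilde\mu$ to $[0,1]$ completes the proof. ∎

### B.5. Proof of Theorem 2

We use the parametrization of Robins et al. (2009). The product term is known in related formulations (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024), and we include its short proof.

**A family of laws.** In Setting L, put $d=D-1$ and $\mathbf x=(1,\mathbf z_0,\mathbf z_1,\dots,\mathbf z_M)$. Here $\mathbf z_0$ consists of $\lceil n\rceil$ signs, and each other $\mathbf z_\alpha$ consists of $d$ signs. Model $\alpha\in\{1,\dots,M\}$ uses $(1,\mathbf z_\alpha)$. Let $Q$ be the uniform law of the signs.

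Take a set $F$ with $Q(F^c)\le n^{-8}$, and put $Q_F=Q(\cdot\mid F)$. Take functions $\psi,\psi'$ bounded in absolute value by $1/2$ on $F$, with $\psi'$ centered under both $Q$ and $Q_F$. Let $\mathbf x$ have density $1+\psi'/2$ with respect to $Q_F$. Let $y$ be binary, with
$$m=(1+\psi)/2,\qquad g=2+\psi'.$$
Then (S1) holds, and
$$\theta=\tfrac12+\tfrac12\mathbb E_{Q_F}\psi+\tfrac14\mathbb E_{Q_F}[\psi\psi']. \tag{20}$$

For affine $f$, Khintchine's inequality gives $\|f\|_{L^j(Q)}\le\sqrt j\,\|f\|_{L^2(Q)}$. By Cauchy–Schwarz, $\mathbb E_Q[f^2\mathbf 1_{F^c}]\le4n^{-4}\mathbb E_Qf^2$. The density of $\mathbf x$ with respect to $Q$ is at most $2$, and at least $3/4$ on $F$. Hence (S2) holds with an absolute constant.

Let $\mathbb P_0$ correspond to $\psi=\psi'=0$ and $F^c=\emptyset$. The likelihood ratio of one sampled observation with respect to $\mathbb P_0$ is
$$\ell=\frac{\mathbf 1_F}{Q(F)}\,\ell^\circ,\qquad\ell^\circ=1+r(2y-1)\psi+(1-r)\psi'.$$
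In all uses below, $\|\ell^\circ\|_{L^4(\mathbb P_0)}\le C$, so $\|\ell-\ell^\circ\|_{L^2(\mathbb P_0)}\le Cn^{-2}$. For two such laws, the likelihood ratios $\mathsf L_1,\mathsf L_2$ of all observed data therefore satisfy
$$\mathbb E_0[\mathsf L_1\mathsf L_2]=\Big\{1+\frac nN\big(\mathbb E_0[\ell_1\ell_2]-1\big)\Big\}^N\le\exp\Big\{\frac n2\mathbb E_Q[\psi_1\psi_2+\psi_1'\psi_2']+\frac Cn\Big\}. \tag{21}$$

**Reduction to a second moment.** Suppose a mixture $\overline{\mathbb P}$ of these laws has a likelihood ratio with second moment at most $2$. Suppose also that $\theta\ge1/2+\Delta$ for each component.

For $H=\{\widetilde\mu\ge1/2+\Delta/2\}$, we have $\overline{\mathbb P}(H)\le\{2\mathbb P_0(H)\}^{1/2}$. Thus either $\mathbb P_0(H)\ge1/8$ or $\overline{\mathbb P}(H^c)\ge1/2$. The maximal risk $R_\theta$ for estimating $\theta$ is at least $\Delta/16$.

The maximal risk $R_\mu$ for estimating $\mu$ is at least $R_\theta-N^{-1/2}$. Under $\mathbb P_0$, the unobserved $y_k$ are independent fair coins given the data. Their number is at least $N/2$ with probability at least $1/2$, so $R_\mu\ge cN^{-1/2}$. Together these bounds give
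$$R_\mu\ge cR_\theta. \tag{22}$$
It remains to construct one mixture for each term.

**The term $n^{-1/2}$.** Take $\psi=n^{-1/2}/2$, $\psi'=0$ and $F^c=\emptyset$. Then $\delta_m=\delta_g=0$ and $\Delta=n^{-1/2}/4$. The second moment is at most $2$ by (21).

**The term $\delta_1\delta_2$.** Let $\chi$ be the product of a uniformly chosen nonempty subset of the signs in $\mathbf z_0$. Take $\psi=\delta_1\chi$, $\psi'=\delta_2\chi$ and $F^c=\emptyset$. Then $\delta_m\le\delta_1$, $\delta_g\le\delta_2$ and $\Delta=\delta_1\delta_2/4$. Distinct products are orthogonal, so the second moment is at most $e^{C/n}\{1+e^{n/4}/(2^n-1)\}\le2$.

**The term $\kappa$.** Draw $\alpha$ uniformly from $\{1,\dots,M\}$ and $\mathbf u$ uniformly from $\{\pm d^{-1/2}\}^d$. Put
$$a^2=\kappa/72,\qquad\psi=\psi'=a\,\mathbf u^\top\mathbf z_\alpha,\qquad F=\{|\psi|\le1/2\}. \tag{23}$$
Since $\kappa\le1/\log n$, Hoeffding's inequality gives $Q(F^c)\le2e^{-1/(8a^2)}\le n^{-8}$. Centering holds by symmetry. Both $m$ and $g$ belong to $V_\alpha$, and (20) gives $\theta\ge1/2+a^2/8$.

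For independent draws $\mathbf u_1,\mathbf u_2$,
$$\mathbb E\exp(na^2\mathbf u_1^\top\mathbf u_2)=\cosh(na^2/d)^d\le\exp\big[\min\{na^2,\ n^2a^4/(2d)\}\big]\le M^{1/4}. \tag{24}$$
For the last step, use the first entry of the minimum if $\log M>D$, and the second otherwise. Two independent draws share $\alpha$ with probability $1/M$, and their functions $\psi$ are otherwise orthogonal. By (21), the second moment is at most $e^{C/n}(1+M^{-3/4})\le2$.

**Setting A.** Take $d=1$, $F^c=\emptyset$ and $a^2=\log M/(4n)$. With $1\le\alpha\le M-2$, let
$$\mathcal F_m=\{\tfrac12,\ \tfrac12+\tfrac14n^{-1/2}\}\cup\{\tfrac12(1+az_\alpha)\}_\alpha,\qquad\mathcal F_g=\{2\}\cup\{2+az_\alpha\}_\alpha .$$
The first two mixtures are unchanged. For the third, take $\psi=\psi'=az_\alpha$ with $\alpha$ uniform. Then $\Delta=a^2/4$, and the second moment is at most $e^{C/n}\{1+M^{1/4}/(M-2)\}\le2$. ∎

### B.6. Proof of Theorem 3

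Keep $\alpha,\mathbf u,\psi$ and $F$ from (23). Take $\psi'=\sigma\,\mathrm{sign}(\psi)/2$, where $\sigma$ is an independent uniform sign. Then $\delta_m=0$. Khintchine's inequality gives $\mathbb E_{Q_F}|\psi|\ge a/\sqrt2-an^{-4}\ge a/2$. By (20), the two values of $\sigma$ give values of $\theta$ at least $a/8$ apart.

Whatever $\psi'$ is, units respond with probability $1/2$ and the respondents' covariates have law $Q_F$. The data used to choose $\widehat\alpha$ thus have a law that does not depend on $\psi'$. We may therefore compute $\mathbb P(\widehat\alpha=\alpha)$ with $\psi'=\psi$. By (21), (24) and Cauchy–Schwarz,
$$\mathbb P(\widehat\alpha=\alpha)\le\frac1M\sum_{j=1}^M\{e^{C/n}M^{1/4}\,\mathbb P_0(\widehat\alpha=j)\}^{1/2}\le e^{C/n}M^{-3/8}\le\frac45 .$$

Given $(\alpha,\mathbf u)$, the nonrespondents' signs outside $\mathbf z_\alpha$ are uniform and independent of the data used for selection, for both values of $\sigma$. On $\{\widehat\alpha\ne\alpha\}$, the estimator consequently has the same distribution under $\sigma=1$ and $\sigma=-1$. Its average absolute error for $\theta$ is at least $(a/16)(1/5)$. Since $a^2=\kappa/72$, the claim follows from (22). ∎

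### B.7. Proof of Theorem 4

The choice of $\tau$ gives $\tau\to0$, $(D+L)\log n=o(n_1)$ and $\epsilon\sqrt{L/n_1}=o(n^{-1/2})$. Condition on $\mathcal T$, on the events of Propositions 1 and 2. Then $\widehat b-b=o(n^{-1/2})$, every fixed moment of $h$, $v$ and $\eta$ is bounded, and
$$|b|\le\|m-h\|\,\|g-v\|\le C(\delta_m+\epsilon)(\delta_g+\epsilon)\to0. \tag{25}$$

**Normality.** With $\zeta=w\eta+b-y$,
$$\widehat\mu-\mu=\frac1{|\mathcal E|}\sum_{k\in\mathcal E}\zeta_k+(\widehat b-b)+\Big(\frac1{|\mathcal E|}\sum_{k\in\mathcal E}y_k-\mu\Big).$$
Unconditionally, the last term has mean zero and variance at most $|\mathcal E|^{-1}-N^{-1}=o(1/n)$. By (2), $\mathbb E\zeta=0$, and
$$\mathbb E\zeta^2=\mathbb E[(1/\pi-1)\eta^2]+\mathbb E(\eta-y)^2-b^2. \tag{26}$$
This lies between $\lambda(N/n)(\theta-b)^2$ and $CN/n$, so it is of order $N/n$. By (10), $\mathbb E|\zeta|^3\le C(N/n)^2$. The conditional Berry–Esseen bound is therefore $O(n^{-1/2})$. It follows that $(\widehat\mu-\mu)/(\mathbb E\zeta^2/|\mathcal E|)^{1/2}$ tends to $\mathcal N(0,1)$.

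**Variance estimation.** Each summand of $\widehat{\mathbb V}$ has second moment at most $C(N/n)^3$. Hence $|\mathcal E|\widehat{\mathbb V}$ differs from its conditional mean by $o_{\mathbb P}(N/n)$. We also have
$$(\eta-y)^2=\{rv(v-1)+(1-rv)\}(y-h)^2 .$$
By (26), the conditional mean differs from $\mathbb E\zeta^2$ by $\mathbb E[(1-rv)(y-h)^2]-b^2$. This is bounded, which suffices if $n/N\to0$.

If instead $\operatorname{Var}(y\mid\mathbf x)=\sigma^2$, then
$$\mathbb E[(1-rv)(y-h)^2]=\sigma^2\langle g-v,1\rangle+\langle g-v,(m-h)^2\rangle .$$
The first term is $O(\epsilon)$ by Proposition 1(a). Bounded sixth moments give $\mathbb E(m-h)^4\le C\|m-h\|$. The second term is thus at most $C\|g-v\|\,\|m-h\|^{1/2}$ in absolute value, which tends to zero by (25). In both cases $|\mathcal E|\widehat{\mathbb V}/\mathbb E\zeta^2\to1$ in probability, and Slutsky's lemma applies.

**Equivalence with the oracle.** Let $\eta^\circ=m+rg(y-m)$, so that
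$$\eta-\eta^\circ=(h-m)(1-rg)+r(v-g)(y-h).$$
If $\delta_m+\delta_g\to0$, Proposition 1 and Cauchy–Schwarz give $\mathbb E(\eta-\eta^\circ)^2\to0$. Thus $P_{\mathcal E}(\eta-\eta^\circ)+b$ has conditional mean zero and variance $o(1/n)$. Finally, $P_{\mathcal E}\eta^\circ-P_U\eta^\circ$ has mean zero and variance at most $C(N/n)(|\mathcal E|^{-1}-N^{-1})=o(1/n)$. ∎
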